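# A short proof of the necessary conditions for weak efficiency in nonsmooth quasiconvex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the necessary conditions of Kanzi and Soleimani-damaneh for weakly efficient solutions, stated in terms of the Penot and star subdifferentials. The problem has finitely many continuous quasiconvex objectives and constraints on $\mathbb R^n$ and a closed convex set constraint, and it satisfies a Slater or a normal cone constraint qualification. The proof separates the origin from one convex set and substitutes points into the resulting inequality. It uses no calculus of normal cones. The objectives need only be semistrictly, rather than strongly, quasiconvex, and the Slater point need not be interior to the set constraint. Under these assumptions, the star subdifferential condition also characterizes weak efficiency.

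**Keywords** Quasiconvex function · Multiobjective programming · Weak efficiency · Separation · Optimality conditions

**Mathematics Subject Classification** 90C26 · 90C29 · 49J52

## 1 Introduction

This paper concerns a multiplier rule that brings together quasiconvexity, multiple objectives and nonsmooth data. Our aim is to prove it with as few tools as possible.

Quasiconvex functions are described by their sublevel sets, so their natural subdifferentials consist of normals to these sets; see Greenberg and Pierskalla [4] and Penot [9]. For a single objective, optimality conditions of this kind were obtained by Linh and Penot [7] and, under a Slater condition, by Suzuki [11]. Recent work treats infinitely many constraints [1] and strong subdifferentials [6].

With several objectives, weighted sums are of little help, because they need not be quasiconvex. Kanzi and Soleimani-damaneh [5] obtained a multiplier rule for this case. Their main result, [5, Theorem 3.1], gives two necessary conditions for weak efficiency when the objectives are strongly quasiconvex. Its proof, the only one known to us, intersects the closed sublevel sets of the objectives, shows that the interior of the intersection misses the feasible set, and separates the two sets. It then splits the separating vector by two applications of the normal cone intersection formula. That formula is itself a substantial result, usually proved by a further separation argument and an induction [8, Theorem 5.3].

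In the present paper the sublevel sets are never intersected for the purpose of separation. Each receives its own coordinate in a product space, so that one separation delivers all the multipliers, already split. One substitution shows that the multipliers of the objectives have a nonzero sum. The only auxiliary result is the separation of a point from a convex set, which we also prove.

The devices involved are classical. Separation in a product space is a standard way to prove the lemma of Dubovitskii and Milyutin [3], whose theory Censor [2] applied to Pareto optima. Testing a separating functional at a strictly feasible point goes back to Slater [10]. Our contribution is the observation that these devices, applied directly to the sublevel sets, give all of [5, Theorem 3.1] in a few lines and under weaker hypotheses. We do not revisit the results of [5] on the Plastria, Gutiérrez and Suzuki–Kuroiwa subdifferentials.

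Notation and the separation lemma are collected in Sect. 2, and the optimality conditions are proved in Sect. 3.

## 2 Preliminaries

We keep the notation of [5]. For $\hat x\in\Omega\subseteq\mathbb R^n$, the normal cone is

$$N(\Omega,\hat x):=\{d\in\mathbb R^n: d^T(x-\hat x)\le 0,\ \forall x\in\Omega\}.$$

It is a convex cone containing $0$, and it equals $\{0\}$ if $\hat x\in int(\Omega)$. An empty sum of sets is $\{0\}$. For $\varphi:\mathbb R^n\to\mathbb R$, put

$$S_{\hat x}(\varphi):=\{x:\varphi(x)\le\varphi(\hat x)\},\qquad S^s_{\hat x}(\varphi):=\{x:\varphi(x)<\varphi(\hat x)\}.$$

**Definition 2.1** Write $x_s:=(1-s)x+sy$. The function $\varphi$ is

i) *quasiconvex* if $\varphi(x_s)\le\max\{\varphi(x),\varphi(y)\}$ for all $x,y$ and all $s\in(0,1)$;

ii) *strongly quasiconvex* if this inequality is strict whenever $x\ne y$;

iii) *semistrictly quasiconvex* if this inequality is strict whenever $\varphi(x)\ne\varphi(y)$.

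Strongly quasiconvex functions and convex functions are semistrictly quasiconvex. The sublevel sets of a quasiconvex function, strict or not, are convex.

The Penot subdifferential [9] is $\partial^P\varphi(\hat x):=N(S_{\hat x}(\varphi),\hat x)$. The star subdifferential [9] is $\partial^\star\varphi(\hat x):=\mathbb R^n$ if $\hat x$ minimizes $\varphi$ on $\mathbb R^n$, and otherwise

$$\partial^\star\varphi(\hat x):=\{d\ne0: d^T(x-\hat x)\le0,\ \forall x\in S^s_{\hat x}(\varphi)\}.$$

The next lemma and its proof are textbook material.

**Lemma 2.1** *If $C\subseteq\mathbb R^k$ is nonempty and convex and $0\notin C$, then there is a unit vector $w$ with $w^Tc\le0$ for all $c\in C$.*

*Proof* Let $E\subseteq C$ be finite and nonempty, and let $p$ be a point of least norm in the compact set $conv(E)\subseteq C$. Then $p\neq0$. For $c\in E$, the derivative of $\|p+s(c-p)\|^2$ at $s=0$ is nonnegative, so $p^Tc\ge\|p\|^2$. Thus $w=-p/\|p\|$ works for all $c\in E$. The closed subsets $\{w:\|w\|=1,\ w^Tc\le0\}$, $c\in C$, of the unit sphere therefore have the finite intersection property. By compactness they have a common point. □

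For quasiconvex $\varphi$ we have

$$\partial^P\varphi(\hat x)\setminus\{0\}\subseteq\partial^\star\varphi(\hat x)\qquad\text{and}\qquad\partial^\star\varphi(\hat x)\ne\emptyset. \tag{1}$$

The inclusion holds by definition. Nonemptiness is clear if $\hat x$ is a minimizer, and otherwise follows from Lemma 2.1 with $C=S^s_{\hat x}(\varphi)-\hat x$.

The problem under study is

$$\text{(QCMOP)}:\qquad \inf\ F(x):=(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_j(x)\le0,\ j=1,\dots,q,\quad x\in X,$$

where $m\ge1$ and $q\ge0$.

**Assumption A:** The set $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and all $f_i,g_j:\mathbb R^n\to\mathbb R$ are continuous and quasiconvex.

Let $M_j:=\{x:g_j(x)\le0\}$, and let $M:=X\cap M_1\cap\dots\cap M_q$ be the feasible set. For $\hat x\in M$, let $J(\hat x):=\{j:g_j(\hat x)=0\}$.

**Definition 2.2** A point $\hat x\in M$ is *weakly efficient*, written $\hat x\in W^{qc}$, if no $x\in M$ satisfies $f_i(x)<f_i(\hat x)$ for all $i$. It is a *weak minimizer of $F$*, written $\hat x\in W^F$, if no $x\in\mathbb R^n$ does so.

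## 3 Main results

We begin with the necessary conditions, which require one of two constraint qualifications.

**Definition 3.1** Problem (QCMOP) satisfies

(i) $SCQ$ if some $\bar x\in X$ has $g_j(\bar x)<0$ for all $j$;

(ii) $CQ2^P$ at $\hat x\in M$ if $N(M,\hat x)\subseteq conv\big(\bigcup_{j\in J(\hat x)}\partial^Pg_j(\hat x)\big)$.

Condition $CQ2^P$ is taken from [5]. Condition $CQ1$ of [5] is $SCQ$ with the extra requirement $\bar x\in int(X)$. Hence [5, Theorem 3.1] is the special case of the next theorem in which the $f_i$ are strongly quasiconvex and $SCQ$ is strengthened to $CQ1$.

**Theorem 3.1** *(**Necessary conditions**) Let Assumption A hold, let $f_1,\dots,f_m$ be semistrictly quasiconvex, and let $\hat x\in W^{qc}\setminus W^F$. If $SCQ$ holds, or $CQ2^P$ holds at $\hat x$, then*

(i) *the set $\big(-\sum_{i=1}^m\partial^Pf_i(\hat x)\big)\cap\big(\sum_{j\in J(\hat x)}\partial^Pg_j(\hat x)+N(X,\hat x)\big)$ contains a nonzero vector;*

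(ii) *there are $\lambda_1,\dots,\lambda_m\ge0$ with $\sum_{i=1}^m\lambda_i=1$ such that*

$$0\in\sum_{i=1}^m\lambda_i\partial^\star f_i(\hat x)+\sum_{j\in J(\hat x)}\partial^Pg_j(\hat x)+N(X,\hat x).$$

*Proof* Put $U_i:=S^s_{\hat x}(f_i)$. Since $\hat x\notin W^F$, these open convex sets have a common point $z$. Suppose first that $SCQ$ holds, with Slater point $\bar x$. The set

$$C:=\{(u_1-x,\dots,u_m-x,\ v_1-x,\dots,v_q-x):\ u_i\in U_i,\ v_j\in M_j,\ x\in X\}$$

is nonempty and convex, and weak efficiency says exactly that $0\notin C$. Lemma 2.1 gives a unit vector $(a_1,\dots,a_m,b_1,\dots,b_q)$ such that

$$\sum_{i=1}^m a_i^T(u_i-x)+\sum_{j=1}^q b_j^T(v_j-x)\le0,\qquad\forall u_i\in U_i,\ v_j\in M_j,\ x\in X. \tag{2}$$

Put $\xi:=\sum_i a_i$. For small $t>0$, continuity allows us to take $u_i=z+ta_i$, $v_j=\bar x+tb_j$ and $x=\bar x$ in (2). This gives

$$\xi^T(z-\bar x)+t\le0, \tag{3}$$

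so $\xi\ne0$.

If $f_i(u)=f_i(\hat x)$, then semistrict quasiconvexity gives $(1-s)u+sz\in U_i$ for $s\in(0,1)$, so $u\in cl(U_i)$. Hence (2) remains true for all $u_i\in S_{\hat x}(f_i)$, and every variable in (2) may now take the value $\hat x$. Fixing all variables but one at $\hat x$, we read off

$$a_i\in\partial^Pf_i(\hat x),\qquad b_j\in N(M_j,\hat x),\qquad -\xi-\sum_{j=1}^q b_j\in N(X,\hat x).$$

For $j\in J(\hat x)$ we have $M_j=S_{\hat x}(g_j)$, so $b_j\in\partial^Pg_j(\hat x)$. For the other $j$ we have $\hat x\in int(M_j)$, so $b_j=0$. Therefore

$$-\xi\in\sum_{j\in J(\hat x)}\partial^Pg_j(\hat x)+N(X,\hat x), \tag{4}$$

which proves (i) under $SCQ$.

If $CQ2^P$ holds instead, apply the above to the same problem written with $M$ in place of $X$ and $q=0$, for which $SCQ$ holds trivially. We get $a_i\in\partial^Pf_i(\hat x)$ with $0\ne-\xi\in N(M,\hat x)$. Since normal cones are convex cones containing $0$, $CQ2^P$ yields (4), and (i) follows again.

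For (ii), let $r\ge1$ be the number of nonzero $a_i$, and use (1). If $a_i\ne0$, take $\lambda_i:=1/r$ and $d_i:=ra_i\in\partial^\star f_i(\hat x)$. If $a_i=0$, take $\lambda_i:=0$ and any $d_i\in\partial^\star f_i(\hat x)$. Then $\sum_i\lambda_i=1$ and $\sum_i\lambda_id_i=\xi$, so (4) gives (ii). □

Some comments on the proof and its hypotheses are in order.

(1) Because $C$ is built from the strict sublevel sets, the hypothesis of the separation lemma is the definition of weak efficiency. The proof therefore needs none of the arguments in [5] about local weak minimizers or the interior of an intersection. The substitution (3) and the freezing of variables replace both uses of the intersection formula.

(2) Semistrict quasiconvexity is used only to obtain $S_{\hat x}(f_i)\subseteq cl(U_i)$. It may be replaced by this inclusion, which says that no point at the level $f_i(\hat x)$ is a local minimizer of $f_i$. It cannot simply be omitted, by [5, Example 1].

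(3) Continuity is used only to ensure that the sets $\{f_i<f_i(\hat x)\}$ and $\{g_j<0\}$ are open, so upper semicontinuity suffices. Closedness of $X$ is not used.

The following problem is covered by Theorem 3.1 but not by [5, Theorem 3.1].

**Example 1** In $\mathbb R^2$, let $f_1(x)=x_1$, $f_2(x)=x_2$, $g_1(x)=-(x_1+x_2)^3$, $X=\{x:x_1=x_2\}$ and $\hat x=0$. Then $\hat x\in W^{qc}\setminus W^F$. The objectives are not strongly quasiconvex, and $CQ1$ fails because $int(X)=\emptyset$. Condition $CQ2^P$ also fails, because $N(M,\hat x)$ is a half-plane and $\partial^Pg_1(\hat x)$ is a ray. However, the objectives are convex and $SCQ$ holds with $\bar x=(1,1)$. Relation (4) holds with $a_1=(1,0)$ and $a_2=(0,1)$, since $(-1,-1)\in\partial^Pg_1(\hat x)$.

The same argument shows that (ii) does not need the assumption $\hat x\notin W^F$. Together with a converse, this gives a characterization. The proof of the converse is a variant of that of [5, Theorem 3.4].

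**Theorem 3.2** *(**Characterization**) Let Assumption A hold, let $f_1,\dots,f_m$ be semistrictly quasiconvex, and let $\hat x\in M$. Suppose that $SCQ$ holds, or that $CQ2^P$ holds at $\hat x$. Then $\hat x\in W^{qc}$ if and only if condition (ii) of Theorem 3.1 holds.*

*Proof* Let $\hat x\in W^{qc}$. If $\hat x$ minimizes some $f_k$ on $\mathbb R^n$, then $0\in\partial^\star f_k(\hat x)$, and by (1) condition (ii) holds with $\lambda_k=1$. Otherwise, choose $z_i\in U_i$ for each $i$ and repeat the proof of Theorem 3.1 with $z_i$ in place of $z$ in the $i$-th coordinate. Inequality (3) becomes

$$\sum_{i=1}^m a_i^T(z_i-\bar x)+t\le0,$$

so some $a_i$ is nonzero. The derivations of $a_i\in\partial^Pf_i(\hat x)$ and of (4) are unchanged, under either qualification. The derivation of (ii) uses only these three facts.

Conversely, assume (ii), say

$$\sum_{i=1}^m\lambda_id_i+\sum_{j\in J(\hat x)}b_j+\eta=0 \tag{5}$$

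with $d_i\in\partial^\star f_i(\hat x)$, $b_j\in\partial^Pg_j(\hat x)$ and $\eta\in N(X,\hat x)$. Suppose that some $x\in M$ lies in every $U_i$. Then $\hat x$ minimizes no $f_i$, so every $d_i$ is nonzero. For small $t>0$ we have $x+td_i\in U_i$, and hence

$$d_i^T(x-\hat x)\le-t\|d_i\|^2<0.$$

Feasibility of $x$ gives $b_j^T(x-\hat x)\le0$ and $\eta^T(x-\hat x)\le0$. Taking the inner product of (5) with $x-\hat x$ now gives $0<0$, a contradiction. □

The sufficient condition in [5, Theorem 3.4] amounts to (ii) with all $\lambda_i>0$. Our last example shows that a characterization must allow zero weights, even for strongly quasiconvex objectives.

**Example 2** Let $X=\mathbb R^2$, $g_1(x)=-x_2$, $\hat x=0$, and

$$f_1(x)=x_1^2+(x_2+1)^2,\qquad f_2(x)=(x_1+1)^2+(x_2+1)^2.$$

The point $\hat x$ minimizes $f_1$ on $M$, so it is weakly efficient, and $CQ1$ holds. We have $N(X,\hat x)=\{0\}$ and

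$$\partial^\star f_1(\hat x)=\{(0,t):t>0\},\quad \partial^\star f_2(\hat x)=\{(t,t):t>0\},\quad \partial^Pg_1(\hat x)=\{(0,-t):t\ge0\}.$$

Condition (ii) holds with $(\lambda_1,\lambda_2)=(1,0)$, and its first coordinate forces $\lambda_2=0$.

## References

1. Caro, S., Correa, R., Hantoute, A.: Normal cones to sublevel sets of convex and quasi-convex supremum functions (2026). arXiv:2602.10342
2. Censor, Y.: Pareto optimality in multiobjective problems. Appl. Math. Optim. **4**, 41–59 (1977)
3. Dubovitskii, A.Ya., Milyutin, A.A.: Extremum problems in the presence of restrictions. USSR Comput. Math. Math. Phys. **5**(3), 1–80 (1965)
4. Greenberg, H.J., Pierskalla, W.P.: Quasi-conjugate functions and surrogate duality. Cahiers Centre Études Rech. Opér. **15**, 437–448 (1973)
5. Kanzi, N., Soleimani-damaneh, M.: Characterization of the weakly efficient solutions in nonsmooth quasiconvex multiobjective optimization. J. Global Optim. **77**, 627–641 (2020)
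6. Lara, F., Ramos, A.: On optimality conditions for mathematical programming problems based on strong subdifferentials (2026). arXiv:2604.12166
7. Linh, N.T.H., Penot, J.-P.: Optimality conditions for quasiconvex programs. SIAM J. Optim. **17**, 500–510 (2006)
8. Mordukhovich, B.S., Nam, N.M.: Geometric approach to convex subdifferential calculus (2015). arXiv:1504.06004
9. Penot, J.-P.: Are generalized derivatives useful for generalized convex functions? In: Crouzeix, J.-P., Martínez-Legaz, J.-E., Volle, M. (eds.) Generalized Convexity, Generalized Monotonicity: Recent Results, pp. 3–59. Kluwer, Dordrecht (1998)
10. Slater, M.: Lagrange multipliers revisited. Cowles Commission Discussion Paper, no. 403 (1950)
11. Suzuki, S.: Karush–Kuhn–Tucker type optimality condition for quasiconvex programming in terms of Greenberg–Pierskalla subdifferential. J. Global Optim. **79**, 191–202 (2021)
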